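# The Stabilized Refinement Method: Learning Weakly Convex Boolean Functions and Disjoint DNF in Time $2^{d^{o(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly convex hypotheses consist of well-separated blocks and generalize well when the blocks are few. We ask how fast a target with few blocks can be learned. We prove that unions of $t$ pairwise disjoint subcubes of $\{0,1\}^d$ are PAC learnable from random examples, under every distribution, in time $\exp(2^{O(\sqrt{\log t})}\log^6 d)$ at fixed accuracy and confidence. This class is that of disjoint DNFs, and it contains the $\theta$-convex Boolean functions with $t$ blocks for all $\theta\ge2$. For polynomial $t$ the running time is $2^{d^{o(1)}}$, compared with $2^{\tilde O(d^{1/3})}$ for the DNF algorithm of Klivans and Servedio. The output is a DNF. The result extends to axis-parallel boxes and to blocks with limited overlap. It rests on a generic method that, given only the positive examples, computes a list of subsets, one of which is large and lies almost entirely in a single block. We also show that low-degree polynomial threshold functions cannot yield such a bound.

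**Keywords:** concept learning · consistent hypothesis finding · weak convexity · disjoint DNF · multiplicative weights

## 1 Introduction

A standard route to learning a concept class is to solve its *consistent hypothesis finding* (CHF) problem with hypotheses much smaller than the training set [8]. For weakly convex concepts, consistency alone is easy to achieve [12, 19]. The difficulty is to obtain a small hypothesis.

Consider the $\theta$-convex Boolean functions of Ekin, Hammer, and Kogan [12]. For $\theta\ge2$, their true points form subcubes of $\{0,1\}^d$, called *blocks*, at pairwise distance greater than $\theta$. The class is PAC learnable when $\theta$ is large [12]. For small $\theta$, however, the $\theta$-convex hull of the positive examples may just reproduce the sample. Stadtländer, Horváth, and Wrobel [20] therefore take the number of blocks as the quantity to minimize. They prove that minimizing it is NP-hard over general finite metric spaces, and they give a greedy heuristic that predicts well in experiments on Boolean functions. This leaves open the learning question behind their work: *if the target has few separated blocks, how much time is needed to find a hypothesis that is guaranteed to generalize?*

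Our main result is that separation helps greatly, even in its weakest form. Unions of $t$ pairwise disjoint subcubes can be learned to error $\varepsilon$ with confidence $1-\delta$, under every distribution and without queries, in time

$$\exp\!\big(2^{O(\sqrt{\log t})}\log^6 d\big)\cdot\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big)$$

(Theorem 4). For $t=\mathrm{poly}(d)$, this is eventually below $2^{d^c}$ for *every* $c>0$. The same conclusion holds if each point may lie in $d^{o(1)}$ blocks, and for boxes in $\mathbb R^d$. The hypotheses are unions of subcubes or boxes, which need not be disjoint.

The result follows from a generic algorithm, the STABILIZED REFINEMENT METHOD (SRM). Two disjoint blocks lie on opposite sides of a half-space, so every point is ruled out from at least one of them. SRM exploits this while passing to smaller and smaller subsets of the positive examples. The obstacle is that a small subset can magnify blocks that had already become negligible. We control this effect by a stabilization step based on multiplicative weights, and we measure progress by power sums whose exponent is doubled from time to time.

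As a complementary result, we exhibit $2$-convex functions with fewer than $d$ blocks whose threshold degree is $\Omega(d^{1/8})$ (Theorem 1). Thus the main result cannot be obtained by converting the target into a decision tree, a decision list of short terms, or a low-degree polynomial threshold function.

After a review of earlier work, Section 2 fixes the notation. Section 3 introduces separated block systems and proves the negative result. Section 4 presents and analyzes SRM, Section 5 derives the learning results, and Section 6 discusses what remains open.

### 1.1 Related Work

General $t$-term DNFs are learnable in time $d^{O(t)}$ [22] and in time $2^{O(d^{1/3}\log t\log d)}$ [15]. With DNF hypotheses and polynomial $t$, the bound is $2^{\tilde O(\sqrt d)}$ [2]. We know of no better published bounds for disjoint DNFs in the distribution-free model without queries. The subclass of decision trees is learnable in time $d^{O(\log t)}$ [11].

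Disjoint DNFs, and *satisfy-$\omega$* DNFs, in which no assignment satisfies more than $\omega$ terms, have mainly been studied with membership queries [1, 13]. With membership and equivalence queries they are learnable in polynomial time for constant $\omega$ [6]. Membership queries also make it possible to list-decode a term of an arbitrary DNF in quasi-polynomial time [3].

Polynomial time is unlikely in our setting. Assuming that learning with errors in dimension $n$ has no $2^{o(n)}$-time distinguisher, decision trees with $d$ leaves are not learnable in time $d^{o(\log d/(\log\log d)^2)}$ [23]. Repeating each variable three times transfers this bound to $2$-convex functions with at most $d$ blocks.

Several of our ingredients have precedents. Recent algorithms for conjunctions and halfspaces also restrict the sample to a region where the target simplifies [4, 10], and the danger that one restriction undoes another appears in [4]. Our update rule and its relative-entropy analysis are standard [5]. Enumerating short update sequences resembles the use of fingerprints in the container method [14]. Choosing a block that defeats many others is related to the halving argument of Yannakakis [24].

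## 2 Preliminaries

We write $\log$ for the binary logarithm and $\mathbf B_d=\{0,1\}^d$. For a finite nonempty set $Y$ and any set $C$, let $P_Y(C)=|C\cap Y|/|Y|$.

A set $A\subseteq\mathbf B_d$ is *$\theta$-convex* if it contains every shortest path between any two of its points at Hamming distance at most $\theta$. For $\theta\ge2$, these are exactly the unions of subcubes at pairwise distance greater than $\theta$ [12]. The *$\theta$-LC block systems* of [20] allow each block its own threshold, which is at least $\theta$. In the Hamming space with $\theta\ge2$, their blocks are again pairwise disjoint subcubes.

A *box* is a product of $d$ nonempty closed bounded intervals. We identify subcubes with boxes whose endpoints lie in $\{0,1\}$. The *overlap* of a family of boxes is the largest number of members with a common point. For subcubes it does not matter whether this point is taken in $\mathbf B_d$ or in $\mathbb R^d$. Comparisons of real coordinates have unit cost.

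A *PAC learner* receives independent examples from an unknown distribution, labeled by the target. With probability at least $1-\delta$, it must return a hypothesis of error at most $\varepsilon$.

We use the following known facts.

**(F1)** [8] Unions of at most $s$ boxes have VC-dimension $O(ds\log(2s))$. For a class of VC-dimension $V$ containing the target, $O\big((V\log(2/\varepsilon)+\log(2/\delta))/\varepsilon\big)$ examples ensure, with probability at least $1-\delta$, that every consistent member has error at most $\varepsilon$.

**(F2)** [18] Let a graph have no clique of size $\omega+1$, and let $\pi$ be nonnegative vertex weights with sum $\sigma$. Then the sum of $\pi(i)\pi(j)$ over ordered adjacent pairs is at most $(1-1/\omega)\sigma^2$.

**(F3)** [9] If a real polynomial $\varphi$ of degree at most $n$ satisfies $|\varphi|\le1$ on $[-1,1]$, then $|\varphi'(0)|\le n$ and $|\varphi'|\le n^2$ on $[-1,1]$.

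**(F4)** [21] For independent uniform signs $x_p$ and real $q_p$, we have $\mathbb E|\sum_pq_px_p|\ge(\frac12\sum_pq_p^2)^{1/2}$.

## 3 Separated Block Systems

We address the following version of the CHF problem.

**Problem 1.** *Given* finite sets $E^+,E^-\subseteq\mathbb R^d$ and integers $t,\omega$ such that some union of at most $t$ boxes with overlap at most $\omega$ contains $E^+$ and avoids $E^-$, *find* a union of few boxes that contains $E^+$ and avoids $E^-$.

Weakly convex Boolean targets fall under the case $\omega=1$. Our method needs only the following abstract structure.

**Definition 1 (Separated Block Systems).** *Let $X$ be a finite nonempty set and $\mathcal H$ a family of $h\ge2$ subsets of $X$, called* half-spaces, *that is closed under complementation. A* $k$-cell *is an intersection of at most $k$ half-spaces; in particular, $X$ is a $0$-cell. An indexed family $(B_j)$ of at most $t$ sets, called* blocks, *is a* $(t,f,\omega)$-system *if*

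- *(α) every block is an $f$-cell,*
- *(β) the blocks cover $X$, and*
- *(γ) among any $\omega+1$ distinct indices, some two are separated.*

*Here, $i\neq j$ are* separated *if $B_i\subseteq H$ and $B_j\subseteq X\setminus H$ for some $H\in\mathcal H$.*

For each separated pair we fix half-spaces $H_{ij}\supseteq B_i$ and $H_{ji}=X\setminus H_{ij}\supseteq B_j$.

**Proposition 1.** *Let a finite nonempty set $X\subseteq\mathbb R^d$ be covered by at most $t$ boxes with overlap at most $\omega$, and let each coordinate take at most $v$ values on $X$. Let $\mathcal H$ consist of the traces on $X$ of all open and closed axis-parallel half-spaces. Then $h\le2dv$, and the traces of the boxes form a $(t,2d,\omega)$-system.*

*Proof.* Each coordinate contributes at most $2v$ traces, and (α) and (β) are clear. Pairwise intersecting boxes have a common point, because this holds for intervals. So any $\omega+1$ of the boxes include two disjoint ones. These have disjoint intervals in some coordinate, which gives (γ). □

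One might hope that separation forces a small decision tree. The next example shows otherwise. As in the benchmark targets of [20], each pair of blocks has its own conflicting variables.

*Example 1.* Take variables $z_1,\dots,z_t$ and $y_{ab}$ for $1\le a<b\le t$. Let $[a\prec b]$ denote $y_{ab}$ if $a<b$ and $\overline y_{ba}$ if $a>b$. Define

$$g_t=\bigvee_{a=1}^t\Big(z_a\wedge\bigwedge_{b\ne a}[a\prec b]\Big).$$

Replace each $y$-literal by the conjunction of the corresponding literals on $\theta+1$ copies of its variable. The resulting function $g_{t,\theta}$ is $\theta$-convex, with $t$ blocks in dimension $t+(\theta+1)\binom t2$. □

The *threshold degree* of a Boolean function is the least degree of a real polynomial that is positive on its true points and negative on its false points.

**Theorem 1.** *For all integers $t\ge2$ and $\theta\ge0$, the threshold degree of $g_{t,\theta}$ is at least $(t-1)^{1/4}/4$.*

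*Proof.* We combine symmetrization [17] with a counting observation from sequence reconstruction [16]. Identifying copies of variables reduces the claim to $g_t$. Write the $z$-variables as signs, with $+1$ for true. Suppose that a multilinear polynomial of degree $n\ge1$ sign-represents $g_t$.

For $x\in\{-1,1\}^t$ and a permutation $\sigma$ of $\{1,\dots,t\}$, substitute $z_a=x_{\sigma(a)}$ and $y_{ab}=\mathbf 1[\sigma(a)<\sigma(b)]$. Then $g_t$ is true exactly when $x_1=1$. Averaging over $\sigma$ gives a multilinear polynomial $Q$ of degree at most $n$ with $x_1Q(x)>0$ for all $x$. Let $L(x)=\sum_pq(p)x_p$ be its linear part. For uniform $x$,

$$\mathbb E|Q(x)|=\mathbb E[x_1Q(x)]=q(1)>0 .$$

A monomial contributing to $L$ is some $z_a$ times at most $n-1$ of the $y$-variables. The latter depend only on the relative order of a set of $s\le2n$ indices containing $a$. Prescribe such an order, with $a$ in place $i$. The probability that $\sigma$ induces this order and that $\sigma(a)=p$ is

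$$\binom{p-1}{i-1}\binom{t-p}{s-i}\frac{(t-s)!}{t!}.$$

Hence $q(p)$ is given by a polynomial in $p$ of degree at most $2n$.

For $|\lambda|\le1$, $Q(\lambda x)$ is the expectation of $Q(\xi_1x_1,\dots,\xi_tx_t)$ over independent signs $\xi_p$ of mean $\lambda$. So the polynomial $\varphi(\lambda)=\mathbb E[\operatorname{sgn}(L(x))\,Q(\lambda x)]$ satisfies $|\varphi|\le q(1)$ on $[-1,1]$. Since $\varphi'(0)=\mathbb E|L|$, (F3) and (F4) give

$$\sum_{p=1}^tq(p)^2\le2n^2q(1)^2 .$$

Let $A\ge q(1)$ be the maximum of $|q|$ on the real interval $[1,t]$. By (F3), $|q'|\le8n^2A/(t-1)$ on this interval. Thus $|q|\ge A/2$ on a subinterval of length $(t-1)/(16n^2)$. Counting the integers in it yields $\frac14\big(\frac{t-1}{16n^2}-1\big)\le2n^2$, and hence $t-1\le144n^4$. □

For constant $\theta$, this degree is $\Omega(d^{1/8})$. Decision lists of width $n$ have threshold degree at most $n$, and trees with $s$ leaves are decision lists of width at most $\log s$ [7]. Every decision tree for $g_{t,\theta}$ therefore has $2^{\Omega(d^{1/8})}$ leaves.

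## 4 The Stabilized Refinement Method

In view of Theorem 1, we do not seek a simple representation of the whole target. We look for one large set that is almost contained in a block.

**Theorem 2.** *Let $t\ge2$, $f,\omega\ge1$, and $1\le r\le\log t$ be integers. Given these and $(X,\mathcal H)$, Algorithm 1 deterministically computes a list $\mathcal L$ of nonempty subsets of $X$ with the following properties.*

*(i) For every $(t,f,\omega)$-system over $(X,\mathcal H)$, there are $Z\in\mathcal L$ and a block $B_i$ such that*
$$P_Z(B_i)\ge1-\frac1{2f}\qquad\text{and}\qquad P_X(Z)\ge2^{-O(r4^r\omega^3\log^2(tf))}.$$

*(ii) The running time is*
$$|X|^{O(1)}\cdot\exp\!\big(2^{O(r)}\,t^{4/r}\,\omega^{10}\log^4(tf)\log^2h\big).$$

The algorithm is not given the blocks, and the bound on $P_X(Z)$ depends on neither $|X|$ nor $h$.

### 4.1 The Algorithm

The parameters are

$$K=\lceil t^{2/r}\rceil,\qquad \Lambda=2\omega\lceil\log(4tf^2)\rceil,\qquad \eta=\frac1{400\omega},\qquad k=416\,\omega r2^r\Lambda,$$

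$$M=2^{r+11}\omega\Lambda K^2,\qquad N=(h+1)^k,\qquad u=8M\eta^{-2}\lceil\log N\rceil .$$

We first describe the subroutine STABILIZE$(Y)$ for a nonempty set $Y\subseteq X$. Let $\mathcal U$ be the family of $k$-cells that meet $Y$, so $|\mathcal U|\le N$. For $\emptyset\ne Z\subseteq Y$ and $C\in\mathcal U$, the *magnification* of $C$ in $Z$ is

$$R_Z(C)=P_Z(C)/P_Y(C).$$

For a probability distribution $\mu$ on $\mathcal U$, define

$$F_\mu(x)=\sum_{C\in\mathcal U:\,x\in C}\frac{\mu(C)}{P_Y(C)},\qquad G_\mu=\{x\in Y:F_\mu(x)\le1+\eta/4\}.$$

An *update* of $\mu$ selects a $k$-cell $C'$ with $Z=G_\mu\cap C'\ne\emptyset$ and replaces $\mu$ by the distribution

$$\mu'(C)\ \propto\ \mu(C)\Big(1+\frac{\eta}{4M}\min\{R_Z(C),M\}\Big).$$

STABILIZE$(Y)$ returns the sets $G_\mu$ for all $\mu$ that can be reached from the uniform distribution by at most $u$ updates. There are at most $(N+1)^u$ such sets.

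**Algorithm 1** Stabilized Refinement Method

*Require:* integers $t,f,\omega,r$ as in Theorem 2
*Input:* a finite set $X$ with half-spaces $\mathcal H$
*Output:* a list $\mathcal L$ of subsets of $X$

1. Set $\mathcal Y_0\leftarrow\{X\}$.
2. For $s=1,\dots,k$, let $\mathcal Y_s$ consist of all nonempty sets $G\cap C$, where $Y\in\mathcal Y_{s-1}$, $G\in$ STABILIZE$(Y)$, and $C$ is a $k$-cell.
3. Return all nonempty sets $Y\cap C$, where $Y\in\mathcal Y_0\cup\dots\cup\mathcal Y_k$ and $C$ is a $(4\omega K)$-cell.

The first lemma explains the name of the subroutine. For any unknown weighting of the cells, one returned set is stable: no further restriction to a cell has an average truncated magnification much above $1$.

**Lemma 1.** *Every $G\in$ STABILIZE$(Y)$ satisfies $P_Y(G)\ge\eta/5$. Moreover, for every distribution $\pi$ on $\mathcal U$, there is a $G\in$ STABILIZE$(Y)$ such that*

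$$\sum_{C\in\mathcal U}\pi(C)\min\{R_Z(C),M\}\le1+\eta\tag{1}$$

*for all nonempty $Z=G\cap C'$ with $C'$ a $k$-cell.*

*Proof.* The function $F_\mu$ is nonnegative and has mean $1$ on $Y$. Markov's inequality gives $P_Y(G_\mu)\ge\eta/(4+\eta)\ge\eta/5$. For every nonempty $Z\subseteq G_\mu$,

$$\sum_C\mu(C)R_Z(C)=\frac1{|Z|}\sum_{x\in Z}F_\mu(x)\le1+\eta/4.\tag{2}$$

Start with the uniform $\mu$. As long as (1) fails for $G_\mu$ and some $C'$, update $\mu$ with that $C'$. For such an update, write $g(C)=\min\{R_Z(C),M\}$ and $\lambda=\eta/(4M)$. Since $0\le\lambda g\le\eta/4$, we have $\ln(1+\lambda g)\ge(1-\eta/8)\lambda g$. By (2) and the failure of (1), the relative entropy $\sum_C\pi(C)\ln(\pi(C)/\mu(C))$ decreases by

$$\mathbb E_\pi\ln(1+\lambda g)-\ln(1+\lambda\,\mathbb E_\mu g)\ \ge\ \lambda\big[(1-\tfrac\eta8)(1+\eta)-(1+\tfrac\eta4)\big]\ \ge\ \frac{\eta^2}{8M}.$$

It is initially at most $\ln N$ and is never negative. So the process stops after at most $u$ updates, at a returned set satisfying (1). □

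### 4.2 The Analysis

Fix a $(t,f,\omega)$-system $(B_j)$. A *state of depth $s$* consists of a set $Y\in\mathcal Y_s$ and, for each $j$, an $s$-cell $C_j\supseteq B_j$, called the *envelope* of $B_j$. Envelopes occur only in the analysis. For a state and $a>0$, put

$$p_j=P_Y(C_j),\qquad \Phi_a=\sum_jp_j^{\,a},\qquad \Psi_a=\Phi_a^2\,\Phi_{2a}.$$

The sum $\Phi_a$ is nonincreasing in $a$. Since the envelopes cover $Y$, we have $1\le\Phi_a\le t$ for $a\le1$. Hence

$$1\le\Psi_a\le t^3\qquad(0<a\le1/2).\tag{3}$$

Let $\alpha_0=(\log K)/(2^{r+2}\Lambda)$, and call $\alpha$ *admissible* if $\alpha_0\le\alpha\le2^r\alpha_0$. Since $4\le K\le t^2\le2^\Lambda$, every admissible $\alpha$ satisfies

$$\alpha\le\tfrac14,\qquad 2^{2\alpha\Lambda}\le K,\qquad \alpha M\ge2^{10}\omega K^2,\qquad (4K)^{1/\alpha}\le2^{2^{r+3}\Lambda}.\tag{4}$$

We will decrease $\Psi_\alpha$ until $\Phi_{2\alpha}<4\omega$. The following inequality links this potential to Lemma 1.

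**Lemma 2.** *Let $0<a\le1/2$, $0\le R'\le R$, and $R^a\le aM$. Then*

$$(R')^a\le1+a\big(\min\{R,M\}-1-c\big)$$

*holds for $c=0$. If $R'\le\frac12\max\{R,1\}$, it also holds for $c=1/12$.*

*Proof.* If $R>M$, use $(R')^a\le aM$ and $a(1+c)\le1$. If $R\le M$, concavity of $y\mapsto y^{2a}$ gives

$$(R')^a\le1+2a(\sqrt{R'}-1)=1+a\Big(R-1-\big[(R-R')+(1-\sqrt{R'})^2\big]\Big).$$

The square bracket is nonnegative. If $R'\le1/2$, it is at least $(1-1/\sqrt2)^2>1/12$. If $1/2<R'\le R/2$, it exceeds $1/2$. □

The next lemma is the main step. If doubling the exponent does not shrink $\Phi$ by a factor of $K$, then most of $\Phi_{2\alpha}$ comes from fairly large envelopes. Restricting to one of these causes only magnifications that Lemma 1 can control.

**Lemma 3.** *Let $\alpha$ be admissible, and let a state of depth $s<k$ with set $Y$ satisfy $\Phi_{2\alpha}\ge4\omega$ and $\Phi_{2\alpha}>\Phi_\alpha/K$. Then there is a state of depth $s+1$, with set $Y'\subseteq Y$ and potential $\Psi'_\alpha$, such that*

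$$P_Y(Y')\ge2^{-2^{r+4}\Lambda}\qquad\text{and}\qquad\Psi'_\alpha\le e^{-\alpha/(100\omega)}\,\Psi_\alpha .$$

*Proof.* Indices with $p_j=0$ keep their envelopes and contribute nothing to either state, so we ignore them. Define the distributions

$$\pi_1(j)=p_j^\alpha/\Phi_\alpha,\qquad\pi_2(j)=p_j^{2\alpha}/\Phi_{2\alpha}.$$

Note that $\pi_2(j)\le1/(4\omega)$. Apply Lemma 1 to the distribution of $C_j$ for $j\sim(\pi_1+\pi_2)/2$, and let $G$ be the resulting set.

Let $J=\{j:p_j^\alpha\ge1/(4K)\}$. We have

$$\sum_{j\notin J}p_j^{2\alpha}\le\frac{\Phi_\alpha}{4K}<\frac{\Phi_{2\alpha}}4,$$

so $\pi_2(J)>3/4$. Split $J$ into $J_0=\{j\in J:P_G(C_j)\le p_j/2\}$ and $J_1=J\setminus J_0$. We now choose $Y'$, new envelopes $C'_j$, and a set $L$ of indices on which progress is made.

*Case 1: $\pi_2(J_0)\ge1/8$.* Take $Y'=G$, $C'_j=C_j$ for all $j$, and $L=J_0$.

*Case 2: $\pi_2(J_0)<1/8$.* Then $\sigma=\pi_2(J_1)>5/8$. For $w\in J_1$, let $L_w$ be the set of $j\in J_1$ that are separated from $w$ and satisfy

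$$|G\cap C_w\cap C_j\cap H_{jw}|\le\tfrac12\,|G\cap C_w\cap C_j|.$$

Since $H_{jw}$ and $H_{wj}$ are complementary, every separated pair $j,w\in J_1$ has $j\in L_w$ or $w\in L_j$.

By (γ), the graph of distinct non-separated pairs in $J_1$ has no clique of size $\omega+1$. By (F2), the ordered separated pairs in $J_1$ therefore have total $\pi_2\times\pi_2$ weight at least

$$\frac{\sigma^2}\omega-\sum_{j\in J_1}\pi_2(j)^2\ \ge\ \frac{\sigma^2}\omega-\frac\sigma{4\omega}\ >\ \frac{3\sigma}{8\omega}.$$

Thus $\sum_{w\in J_1}\pi_2(w)\pi_2(L_w)\ge3\sigma/(16\omega)$, and some $w\in J_1$ has $\pi_2(L_w)\ge3/(16\omega)$. Take $Y'=G\cap C_w$ and $L=L_w$. Set $C'_j=C_j\cap H_{jw}$ for $j\in L$, and $C'_j=C_j$ otherwise.

*Size of $Y'$.* In both cases $\pi_2(L)\ge1/(8\omega)$, and each $C'_j$ is an $(s+1)$-cell containing $B_j$. In Case 2, $P_G(C_w)>p_w/2\ge\frac12(4K)^{-1/\alpha}$. Together with $P_Y(G)\ge\eta/5$, this gives in both cases

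$$P_Y(Y')\ge\beta:=\frac{(4K)^{-1/\alpha}}{4000\,\omega}\ge2^{-2^{r+4}\Lambda}.$$

The last inequality follows from (4) and $4000\omega\le2^{2^{r+3}\Lambda}$. In particular, $Y'\in\mathcal Y_{s+1}$.

*Change of the potential.* Let $R_j=P_{Y'}(C_j)/p_j$ and $R'_j=P_{Y'}(C'_j)/p_j$. Then $R'_j\le R_j\le1/\beta$. By construction, $R'_j\le\frac12\max\{R_j,1\}$ for all $j\in L$. For $a\in\{\alpha,2\alpha\}$, (4) gives

$$R_j^a\le\beta^{-2\alpha}\le16K^2\sqrt{4000\omega}\le2^{10}\omega K^2\le aM,$$

so Lemma 2 applies. Put $A_i=\sum_j\pi_i(j)\min\{R_j,M\}$ for $i=1,2$. Using $1+y\le e^y$, we obtain

$$\frac{\Phi'_\alpha}{\Phi_\alpha}=\sum_j\pi_1(j)(R'_j)^\alpha\le e^{\alpha(A_1-1)},\qquad \frac{\Phi'_{2\alpha}}{\Phi_{2\alpha}}=\sum_j\pi_2(j)(R'_j)^{2\alpha}\le e^{2\alpha(A_2-1-1/(96\omega))}.$$

The set $Y'$ is the intersection of $G$ with a $k$-cell, so (1) gives $A_1+A_2\le2+2\eta$. Therefore

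$$\frac{\Psi'_\alpha}{\Psi_\alpha}\le\exp\Big(2\alpha\big(2\eta-\tfrac1{96\omega}\big)\Big)=\exp\Big(-\frac\alpha\omega\big(\tfrac1{48}-\tfrac1{100}\big)\Big)\le e^{-\alpha/(100\omega)}.\qquad\square$$

Once $\Phi_{2\alpha}$ is small, only a few blocks have noticeable mass. All but one of them can then be cut off directly.

**Lemma 4.** *Let $\alpha$ be admissible, and let a state with set $Y$ satisfy $\Phi_{2\alpha}<4\omega$. Then there are a $(4\omega K)$-cell $C$ and a block $B_i$ such that $Z=Y\cap C$ satisfies $P_Y(Z)\ge2^{-\Lambda}$ and $P_Z(B_i)\ge1-1/(2f)$.*

*Proof.* Put $\gamma=1/(4tf^2)$, so that $2^{-\Lambda}\le\gamma^{2\omega}$. Let $I=\{j:p_j>2^{-\Lambda}\}$. By (4), each $j\in I$ has $p_j^{2\alpha}\ge1/K$, so $|I|\le4\omega K$. The blocks with indices outside $I$ together cover at most a fraction $t2^{-\Lambda}\le\gamma^\omega/2$ of $Y$.

Starting with $Z_0=Y$ and $I_0=I$, we maintain a set $Z_\ell$, a set $I_\ell\subseteq I$, and indices $i_1,\dots,i_\ell$ with the following properties.

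- (a) $Z_\ell$ is the intersection of $Y$ with at most $|I\setminus I_\ell|$ half-spaces. It avoids $B_j$ for all $j\in I\setminus I_\ell$, and $P_Y(Z_\ell)\ge\gamma^\ell$.
- (b) The indices $i_1,\dots,i_\ell\in I\setminus I_\ell$ are distinct. None of them is separated from another or from a member of $I_\ell$.

By (b) and (γ), $\ell\le\omega$. So the blocks with indices outside $I$ cover at most half of $Z_\ell$. By (a) and (β), some $i=i_{\ell+1}\in I_\ell$ has $P_{Z_\ell}(B_i)\ge1/(2t)$. Applying (b) and (γ) to $i_1,\dots,i_{\ell+1}$ shows that $\ell+1\le\omega$.

Let $S$ be the set of members of $I_\ell$ separated from $i$, and put $Z=Z_\ell\cap\bigcap_{j\in S}H_{ij}$. This set contains $Z_\ell\cap B_i$, so

$$P_Y(Z)\ge\gamma^\ell/(2t)\ge\gamma^\omega\ge2^{-\Lambda}.$$

At most $|I|$ half-spaces have been used. If $P_Z(B_i)\ge1-1/(2f)$, we are done.

Otherwise, by (α), one of the half-spaces $H$ defining $B_i$ has $P_Z(X\setminus H)>1/(2f^2)$. Then $Z_{\ell+1}=Z\setminus H$ and $I_{\ell+1}=I_\ell\setminus(S\cup\{i\})$ satisfy (a) and (b). Since every round has $\ell+1\le\omega$, some round succeeds. □

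*Proof of Theorem 2.* (i) Begin with $Y=X$, all envelopes equal to $X$, and $\alpha=\alpha_0$. While $\Phi_{2\alpha}\ge4\omega$, perform one of two steps.

- *Doubling.* If $\Phi_{2\alpha}\le\Phi_\alpha/K$, keep the state and double $\alpha$. This divides the current potential by at least $K^2$, because $\Psi_{2\alpha}\le\Phi_{2\alpha}^3\le\Psi_\alpha/K^2$.
- *Refinement.* Otherwise, keep $\alpha$ and apply Lemma 3.

After $\ell\le r$ doublings and $s\le k$ refinements, $\alpha$ is admissible, and (3) gives

$$1\le\Psi_\alpha\le t^3K^{-2\ell}e^{-s\alpha_0/(100\omega)}.$$

Since $K^{2r}\ge t^4$, the value $\ell=r$ is never reached. Since $\log K\ge(2/r)\log t$, we also have

$$s\le\frac{300\,\omega\ln t}{\alpha_0}\le600(\ln2)\,\omega r2^r\Lambda<k.$$

So every step is legitimate, and the process stops at a state with $\Phi_{2\alpha}<4\omega$. Lemma 4 yields a set $Z\in\mathcal L$ and a block $B_i$ with $P_Z(B_i)\ge1-1/(2f)$ and

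$$\log\frac1{P_X(Z)}\le k2^{r+4}\Lambda+\Lambda=O\big(r4^r\omega^3\log^2(tf)\big).$$

(ii) The algorithm generates at most $(k+1)(N+1)^{k(u+1)}(h+1)^{4\omega K}$ sets. The logarithm of this number is

$$O(ku\log N)=O(M\omega^2k^3\log^2h)=O\big(r^316^r\omega^6\Lambda^4K^2\log^2h\big).$$

Here $\Lambda=O(\omega\log(tf))$ and $K^2\le4t^{4/r}$. Before normalization, each weight in STABILIZE is a product of at most $u$ rationals of bit length $O(\log(|X|M/\eta))$. Hence each step can be carried out exactly in time polynomial in $|X|$, $N$, and $u$. The claimed bound follows. □

## 5 Application: Learning Unions of Subcubes and Boxes

To apply SRM, we must turn a set that lies almost entirely in a block into a box that lies entirely in it. For a finite nonempty $Z\subseteq\mathbb R^d$ and a coordinate $c$, let $a_c$ be the largest and $b_c$ the smallest number such that

$$P_Z(\{x:x_c\ge a_c\})\ge1-\frac1{4d},\qquad P_Z(\{x:x_c\le b_c\})\ge1-\frac1{4d}.$$

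Define TRIM$(Z)=\prod_c[a_c,b_c]$. The endpoints are coordinates of points of $Z$, so TRIM$(Z)$ is a subcube whenever $Z\subseteq\mathbf B_d$.

**Proposition 2.** *TRIM$(Z)$ contains at least half of $Z$. It is contained in every box $B$ with $P_Z(B)\ge1-1/(4d)$.*

*Proof.* Each of the $2d$ constraints removes at most a fraction $1/(4d)$ of $Z$. If $B=\prod_c[a'_c,b'_c]$ has $P_Z(B)\ge1-1/(4d)$, then the extremal choice of $a_c$ and $b_c$ gives $a'_c\le a_c$ and $b_c\le b'_c$. □

**Theorem 3.** *Let $d,t\ge2$, let $1\le r\le\log t$ be an integer, and let $m=|E^+\cup E^-|\ge2$. Problem 1 can be solved deterministically with at most $1+\Delta\ln m$ boxes, where*

$$\Delta=2^{O(r4^r\omega^3\log^2(dt))},$$

*in time*

$$m^{O(1)}\cdot\exp\!\big(2^{O(r)}t^{4/r}\omega^{10}\log^4(dt)\log^2(dm)\big).$$

*If the examples lie in $\mathbf B_d$, the output consists of subcubes, and $\log^2(dm)$ can be replaced by $\log^2d$.*

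*Proof.* Let $X$ be the set of positive examples not yet covered, initially $E^+$. While $X\ne\emptyset$, run Algorithm 1 with $f=2d$ and the half-spaces of Proposition 1. Among the boxes TRIM$(Z)$, $Z\in\mathcal L$, that avoid $E^-$, add one covering the most points of $X$ to the hypothesis.

By Proposition 1, the target boxes induce a $(t,2d,\omega)$-system on $X$ in every round. Theorem 2 gives a set $Z\in\mathcal L$ and a target box $B$ with $P_Z(B)\ge1-1/(4d)$ and $P_X(Z)\ge2/\Delta$, for a suitable $\Delta\ge t$ of the stated order. By Proposition 2, TRIM$(Z)$ lies in $B$, so it avoids $E^-$, and it covers at least $|X|/\Delta$ points of $X$.

There are therefore at most $1+\Delta\ln m$ rounds. The time bound follows from Theorem 2 (ii), with $h\le2dm$ in general and $h\le4d$ in the Boolean case. □

The parameter $r$ trades compactness against time. For example, let $\omega=1$ in the Boolean case and fix $c>0$. A constant $r$ gives a consistent DNF with $(dt)^{O(\log(dt))}\log m$ terms in time $m^{O(1)}\exp(O(t^c\log^6(dt)))$, where the constants depend on $c$. Balancing $2^{O(r)}$ against $t^{4/r}$ gives our main result.

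**Theorem 4.** *Let $d,t\ge2$ and $\omega\ge1$. The following hold under every distribution, using random examples only.*

*(i) DNFs over $d$ variables with at most $t$ terms, in which no assignment satisfies more than $\omega$ terms, are PAC learnable by DNF hypotheses in time*
$$\exp\!\big(2^{O(\sqrt{\log t})}\,\omega^{10}\log^6d\big)\cdot\mathrm{poly}\big(1/\varepsilon,\log(1/\delta)\big).$$

*(ii) Unions of at most $t$ boxes in $\mathbb R^d$ with overlap at most $\omega$ are PAC learnable by unions of boxes in time*
$$\exp\!\Big(2^{O(\sqrt{\log t})}\big(\omega\log\tfrac d{\varepsilon\delta}\big)^{O(1)}\Big).$$

*Proof.* Apply Theorem 3 to $m$ random examples with $r=\lfloor\sqrt{\log t}\rfloor$. Then $2^{O(r)}$, $t^{4/r}$, and all fixed powers of $\log t$ are $2^{O(\sqrt{\log t})}$. In particular,

$$\log\Delta\le2^{O(\sqrt{\log t})}\omega^3\log^2d .$$

The output is a consistent union of at most $s=1+\lceil\Delta\ln m\rceil$ boxes. By (F1), such unions have VC-dimension $O(ds\log(2s))$, which grows only polylogarithmically with $m$. Hence some $m$ polynomial in $d$, $\Delta$, $1/\varepsilon$, and $\log(1/\delta)$ meets the sample bound of (F1). Substituting this $m$ into the two time bounds of Theorem 3 gives (i) and (ii). □

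Taking $\omega=1$ covers the Boolean hypothesis classes of [12] and [20].

**Corollary 1.** *For every $\theta\ge2$, the $\theta$-convex Boolean functions and the $\theta$-LC block systems over $\mathbf B_d$ with $\mathrm{poly}(d)$ blocks are PAC learnable in time $\exp(2^{O(\sqrt{\log d})})\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta))$. The same holds for all disjoint DNFs of polynomial size. The learner need not know any distance threshold.*

## 6 Concluding Remarks

The work in [20] identified the number of blocks as the key to generalization for weakly convex hypotheses. We have shown that a small number of blocks in the target also gives a worst-case computational guarantee. Polynomially many disjoint subcubes can be learned in time $2^{d^{o(1)}}$, although their union can have polynomial threshold degree. The guarantee is asymptotic, and SRM is not meant to compete with the heuristic of [20] in practice.

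Two questions remain open. The first is whether disjoint DNFs are learnable in quasi-polynomial time, which is the best one can expect under the assumption of [23]. Our exponent comes from balancing the $r$ doublings against the truncation level $M$, so an improvement seems to require better control of very large magnifications. The second is whether the same running time can be achieved with hypotheses that are themselves weakly convex. The boxes chosen in Theorem 3 avoid the negative examples, but the algorithm cannot tell which of them lie in a common target block.
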